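\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\1}[1]{\mathbf{1}\{#1\}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bfseries\large LEARNING FROM THE HOLE IN\\ DONUT REGRESSION DISCONTINUITY DESIGNS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donut regression discontinuity (RD) designs discard the units within distance $d$ of the cutoff because they may have sorted into treatment. This paper asks what the discarded outcomes reveal. We assume a constant effect and an additive error of unknown distribution that is independent of the unmanipulated running variable, and construct a confidence set that is valid in finite samples under any sorting within the hole. We then show that sorting on the error is a source of information. With light-tailed errors and a hole that shrinks polynomially but more slowly than $n^{-1/5}$, the set contracts at the optimal rate $(nd)^{-1/2}$. This is faster than the rate $d^2$ of donut estimators, and faster than the rate $n^{-2/5}$ available when nobody sorts. For a fixed hole, the worst-case identified set is doubly exponentially small in $1/d$, and we find the exact constant in the exponent. In the normal selection model, the confidence set contracts at rate $n^{-1/2+o(1)}$ for a hole of any fixed size.
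\end{abstract}

\section{Introduction}

Regression discontinuity (RD) designs lose their credibility when units can choose their side of the cutoff. A common response is to drop a window around the cutoff and extrapolate across it \citep{barreca2011}. \citet{noack2023} develop the theory of such ``donut'' designs and quantify their cost. In particular, if the hole has a fixed radius $d$ and the regression function has a second derivative bounded by $M$, the data outside the hole only locate the effect within an interval of length $2Md^2$.

The causal model that motivates their analysis has a feature that donut estimators do not use. In that model (their Example 1), units are moved around inside the hole, but none enters or leaves it. The treated and the untreated units in the hole are each a selected sample, but together they are not. It is therefore natural to ask whether anything is lost by discarding them.

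As an illustration, suppose that teachers regrade all exams near a pass mark and pass exactly those students whose unobserved ability is above average. Suppose that later earnings are normal ability plus a constant effect of passing. A comparison of means within the hole is then biased by $1.6$ standard deviations. But the earnings of the two groups form the two halves of a bell curve, and only one shift makes the halves fit together. The researcher need not know the curve in advance, as it can be learned from students outside the hole. Had the teachers flipped coins instead, each group would form a complete bell curve, and a small shift of one of them could not be told apart from a small error in extrapolation. The sorting that does the most damage to conventional estimates is thus the sorting that reveals the effect.

This paper shows that the phenomenon is general, and measures its size. We assume a constant effect and an additive error that is independent of the unmanipulated running variable. The error distribution, the regression function and the sorting rule are unknown. First, we construct a confidence set that has correct coverage in finite samples under every sorting rule. Second, we show that if the error has light tails and its covariance with treatment in the hole is at least $b>0$ in absolute value, then this set contracts at the optimal rate $(nd)^{-1/2}$ for $n^{-1/5}\le d\le n^{-a}$ and any $a>0$. This is the rate of a randomized experiment on the units in the hole. With $d=n^{-1/10}$, for example, it equals $n^{-9/20}$, whereas no donut estimator beats $n^{-1/5}$, and no estimator beats $n^{-2/5}$ in the absence of sorting. Third, we show that the worst-case radius of the identified set is
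\[
\exp\Big(-\exp\Big(\frac{\pi b+o(1)}{Ld}\Big)\Big)\quad\text{as } d\to0,
\]
where $L$ bounds the slope of the regression function. Finally, if sorting follows the normal selection model, the confidence set contracts at nearly the parametric rate even when the hole does not shrink.

The closest earlier work is \citet{diamond2016}, from whom we take the idea that outcomes pooled over a manipulation window are free of selection. They compare the pooled mean with an extrapolated one to estimate the effect on those who are moved, and so remain exposed to extrapolation error. \citet{gerard2020}, \citet{rosenman2019} and \citet{ishihara2020} also keep the manipulated data, and obtain bounds without restricting effect heterogeneity. Their bounds widen with the share of manipulators. Our outcome model is stronger than theirs. It resembles that of \citet{sales2020}, except that we do not require the error to be independent of treatment. That independence restrictions can replace instruments is an old idea \citep{reiersol1950,lewbel2024}, as is the use of tails in selection models \citep{dhault2013}. The role of the donut is to provide a selected and an unselected sample with the same error distribution. To our knowledge, the resulting rates and bounds are new.\footnote{\citet{rigollet2019} also recover information from outcomes that have been separated from their regressors, in a setting without selection and at a logarithmic rate. \citet{eckles2025} obtain nearly parametric rates in RD designs from a different source, namely noise of known distribution in the running variable.}

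Section~\ref{sec:setup} introduces the model and Section~\ref{sec:cs} the confidence set. Sections~\ref{sec:shrink} and~\ref{sec:large} treat shrinking and fixed holes, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Setup}\label{sec:setup}

\subsection{Donut RD Designs with Sorting}
We observe $(Y_i,X_i)$ for $n$ independent and identically distributed units. The treatment is $T=\1{X\ge0}$ and the outcome is $Y=Y(T)$. Each unit also has a natural running variable $X^*$, which would be recorded if there were no sorting. The radius $d\in(0,1/2]$ is known, and the constants $L,M>0$ and $f_0\in(0,1/2]$ are fixed throughout.

\begin{assumption}[Sorting]\label{ass:sort}
$X=X^*$ if $|X^*|\ge d$, and $|X|<d$ if $|X^*|<d$. The variable $X^*$ has a density that is at least $f_0$ on $[-2d,2d]$.
\end{assumption}

The first part is the sorting model of \citet{noack2023}. It implies that the event $\cH=\{|X^*|<d\}$ is observed. On this event, $X$ may depend on $X^*$ and the potential outcomes in any way.

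\begin{assumption}[Outcomes]\label{ass:out}
$Y(t)=m(X^*)+\tau^*t+U$ for $t\in\{0,1\}$, where $U$ has mean zero and is independent of $X^*$, and $m$ is twice differentiable with $|m'|\le L$ and $|m''|\le M$.
\end{assumption}

The function $m(x)+\tau^*\1{x\ge0}$ lies in the smoothness class of \citet{noack2023}, and $\tau^*$ is their donut RD estimand. Assumption~\ref{ass:out} is nevertheless a real restriction, and it is not suited to binary outcomes. It has the testable implication that, outside the hole, regression residuals have the same distribution at all values of the running variable. It does not restrict the dependence between $U$ and $T$ in the hole.

\subsection{Strength of Sorting}
A \emph{design} $P$ consists of $m$, $\tau^*$ and a joint distribution of $(X^*,X,U)$. Let $\cP_d$ be the set of designs that satisfy both assumptions. We measure sorting on unobservables by
\[
\beta(P)=\Cov(T,U\mid\cH)=\E(TU\mid\cH).
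\]
If a share $p$ of the hole is treated, then $U$ contributes a bias of $\beta(P)/(p(1-p))$ to the difference in means within the hole. For $b,\sigma>0$, define
\begin{align*}
\cP_d(b)&=\{P\in\cP_d: |\beta(P)|\ge b,\ \E e^{sU}<\infty\text{ for all }s\in\IR\},\\
\cP_d(b,\sigma)&=\{P\in\cP_d(b): \E e^{sU}\le e^{\sigma^2s^2/2}\text{ for all }s\in\IR\}.
\end{align*}
These classes only serve to describe performance. Our procedure uses neither $b$ nor $\sigma$.

\section{Confidence Sets}\label{sec:cs}

Let $H_t$ be the distribution function of $Y-tT$ given $\cH$, and let $R$ be that of $Y$ given $X\in[-2d,-d]$. Write $(A*G)(y)=\int A(y-a)G(da)$. Let $G_H$ and $G_R$ be the distributions of $m(X^*)-m(0)$ given these two events. Both lie in the set $\mathcal G$ of probability measures on $[-2Ld,2Ld]$. If $F$ is the distribution function of $m(0)+U$, then $H_{\tau^*}=F*G_H$ and $R=F*G_R$, whatever the sorting rule. Hence
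\begin{equation}\label{eq:key}
H_{\tau^*}*G_R=R*G_H .
\end{equation}
This identity no longer involves $F$. Let $\wh H_t$ and $\wh R$ be the empirical counterparts of $H_t$ and $R$, based on $N_H$ and $N_R$ observations, and define
\begin{gather*}
\wh D(t)=\inf_{G,G'\in\mathcal G}\|\wh H_t*G-\wh R*G'\|_\infty,\\
C_n=\Big\{t\in\IR:\wh D(t)\le\sqrt{\log(4/\alpha)/2}\,\big(N_H^{-1/2}+N_R^{-1/2}\big)\Big\},
\end{gather*}
with $C_n=\IR$ if either count is zero. For each $t$, the infimum is a convex program. As a point estimator, we take any $\wh\tau$ that minimizes $\wh D$ up to $1/n$. Inverting a Kolmogorov band in this way is a standard device \citep[e.g.,][]{donoho1988}.

\begin{theorem}\label{thm:cover}
For all $n$, $d$ and $P\in\cP_d$, we have $P(\tau^*\in C_n)\ge1-\alpha$.
\end{theorem}

Coverage does not require that anyone sorts, or that the error has light tails. The set may be wide when sorting is weak. It can be intersected with the bias-aware donut interval of \citet{noack2023} after a Bonferroni split of $\alpha$.

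\section{Shrinking Donuts}\label{sec:shrink}

We first study the size of $C_n$ when the radius of the hole tends to zero. The main result is that extrapolation error becomes smaller than every power of $d$, even though $m$ has only two derivatives.

\begin{theorem}\label{thm:rate}
Fix $b,\sigma>0$ and an integer $k\ge1$. Suppose that $d\to0$ and $nd\to\infty$. Then, uniformly over $\cP_d(b,\sigma)$,
\[
\sup_{t\in C_n\cup\{\wh\tau\}}|t-\tau^*|=O_P\big((nd)^{-1/2}+d^k\big).
\]
In particular, the rate is $(nd)^{-1/2}$ if $d\le n^{-a}$ for some $a>0$.
\end{theorem}

To see why, note that the $j$th cumulants of $H_{\tau^*}$ and $R$ differ by only $O(d^j)$. High cumulants are thus almost unaffected by $m$. The derivative of the $j$th cumulant of $H_t$ at $t=\tau^*$ is $-jW^{(j-1)}(0)$, where
\[
W(s)=\E(Te^{sY(0)}\mid\cH)\big/\E(e^{sY(0)}\mid\cH).
\]
The function $W$ is analytic and takes values in $[0,1]$. Under sorting on $U$ it is not constant, and so it is not a polynomial. Cumulants of arbitrarily high order therefore respond to $t$. The proof makes this uniform by a compactness argument, which does not give explicit constants.

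The next theorem shows that the rate is optimal, and that it requires both the data in the hole and the presence of sorting.

\begin{theorem}\label{thm:lower}
Suppose that $0<b<\sigma/\sqrt{2\pi}$ and $d\ge n^{-1/5}$. There is a constant $c>0$, not depending on $n$ or $d$, such that every estimator $\wt\tau$ satisfies $\sup_PP(|\wt\tau-\tau^*|\ge c\,r_n)\ge1/3$ in each of the following cases:
\begin{enumerate}
\item[(a)] $P$ ranges over $\cP_d(b,\sigma)$, and $r_n=(nd)^{-1/2}$;
\item[(b)] $P$ ranges over $\cP_d(b,\sigma)$, $\wt\tau$ uses only observations with $|X_i|\ge d$, and $r_n=d^2$;
\item[(c)] $P$ ranges over the designs in $\cP_d$ with $X=X^*$ and $U\sim N(0,\sigma^2)$, and $r_n=n^{-2/5}$.
\end{enumerate}
\end{theorem}

Part (c) is the usual nonparametric bound. We record it to show that Assumption~\ref{ass:out} alone does not produce faster rates. The three rates agree when $d$ is of order $n^{-1/5}$, which corresponds to the small donut asymptotics of \citet{noack2023} with a rate-optimal bandwidth. As sorting spreads over a wider region, donut estimators deteriorate while the optimal rate improves. This refers to the actual extent of sorting: declaring a needlessly large hole dilutes $\beta(P)$.

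\begin{remark}[Heavy Tails]
Suppose that the distribution of $(T,U)$ given $\cH$ does not vary with $n$. The proof of Theorem~\ref{thm:rate} then needs no tail bound. It only requires that the measure $P(T=1,U\in\cdot\mid\cH)$ is not a finite linear combination of the law of $U$ and its distributional derivatives. This holds, for example, if $U$ has a positive, infinitely differentiable density and units sort on whether $U$ exceeds a threshold.
\end{remark}

\begin{remark}[Role of Independence]
Mean independence would not suffice in Assumption~\ref{ass:out}. Suppose that $m=0$ and $P(T=1\mid X^*=x)=\chi(x/d)$ for a smooth step function $\chi$. Replacing $(m,\tau^*,U)$ by
\[
\big(-\delta\chi(\cdot/d),\ \tau^*+\delta,\ U-\delta(T-\chi(X^*/d))\big)
\]
leaves the data and the condition $\E(U\mid X^*)=0$ unchanged, and respects the smoothness bounds for $\delta$ of order $d^2$.
\end{remark}

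\section{Large Donuts}\label{sec:large}

\subsection{The Identified Set}
We now hold $d$ fixed as the sample grows. The identified set at $P$ consists of the effects of all designs in $\cP_d$ that generate the same distribution of $(Y,X)$ as $P$. These competing designs may have any sorting rule and any value of $\beta$. Let $r(P)$ be the supremum of $|t-\tau^*|$ over this set, and let
\[
r(d,b)=\sup_{P\in\cP_d(b)}r(P).
\]
Without the data in the hole, the corresponding quantity is of order $d^2$.

\begin{theorem}\label{thm:ident}
For every $b>0$, we have $r(d,b)>0$ for all small $d$, and
\[
\lim_{d\to0}\ d\,\log\log\frac1{r(d,b)}=\frac{\pi b}{L}.
\]
\end{theorem}

Sorting on unobservables thus does not guarantee point identification, but the remaining ambiguity is doubly exponentially small. The limit does not depend on $M$. The designs that approach it have normal errors with a large variance. The second logarithm has the same origin as the logarithmic factor in the Markov inequality for polynomials with weight $e^{-|x|}$ \citep{nevai1986}.

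Neither of the two conditions that define $\cP_d(b)$ can be dropped.

\begin{proposition}\label{prop:nec}
There is a $c>0$ such that, for all small $d$, the class $\cP_d$ contains (a) a design with standard normal errors, $\beta(P)=O(d)$ and $r(P)\ge cd^2$; and (b) a design with standard logistic errors, $\beta(P)=1/8+O(d)$ and $r(P)\ge cd^3$.
\end{proposition}

\begin{remark}[Heterogeneous Effects]
Theorem~\ref{thm:ident} remains true if each $Y(t)$ contains a further mean-zero shock $\eta_t$ that is independent of $(X^*,X,U)$ and has an everywhere finite moment generating function. Effects then vary across units, and $\tau^*$ is their mean. Indeed, the functions $B_t(s)=\E(\1{T=t}e^{sY}\mid\cH)/\E e^{s(U+\eta_t)}$ are identified, and every design satisfies $B_0(s)+e^{-s\tau^*}B_1(s)=\E(e^{sm(X^*)}\mid\cH)$. This yields equation~\eqref{eq:mgf} below, and the rest of the proof is unchanged.
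\end{remark}

\subsection{The Normal Selection Model}
The least favorable sorting rules in Theorem~\ref{thm:ident} are contrived. Under the familiar selection model of \citet{heckman1979}, the effect is point identified for a hole of any size.

\begin{theorem}\label{thm:normal}
Fix $d$ and $P\in\cP_d$. Suppose that $T=\1{V\ge a(X^*)}$ on $\cH$, where (i) $(U,V)$ is centered normal with nonzero covariance and independent of $X^*$; and (ii) the function $a$ is bounded on a subset of $(-d,d)$ of positive measure, and takes values in $\{-\infty,\infty\}$ elsewhere. Then, for some constant $C$,
\[
\sup_{t\in C_n\cup\{\wh\tau\}}|t-\tau^*|=O_P\big(n^{-1/2+C/\log\log n}\big).
\]
\end{theorem}

Setting $a(x)=-\infty$ for $x\ge0$ gives sorting in one direction only. Note that $C_n$ uses neither normality nor the selection equation, and that it keeps its coverage when they fail.

\section{Conclusions}\label{sec:concl}

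When outcomes follow a location model and units sort on unobservables, the hole can be the most informative part of a donut RD design. Using it removes extrapolation error to all polynomial orders, and requires no model of sorting. Our results concern identification and rates. We have not studied the width of $C_n$ at realistic sample sizes, and the constants may be large. It also remains open how much of the gain survives when units sort on their individual effects.

\appendix
\section{Proofs of Main Results}

\subsection{Additional Notation and Classical Inequalities}
We write $w=Ld$, and let $D(t)$ be defined like $\wh D(t)$ with $H_t$ and $R$ in place of their estimates. The letters $c,C$ denote positive constants that may change between occurrences. In proofs of upper bounds we subtract $m(0)$ from all outcomes, so that $m(0)=0$ and $F$ is the distribution of $U$. We identify measures with their distribution functions, and use the following facts.

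\begin{enumerate}
\item[(F1)] An empirical distribution function based on $N$ independent draws is within $x$ of the true one, in supremum norm, with probability at least $1-2e^{-2Nx^2}$ \citep{massart1990}. This extends to sub-distribution functions by placing the missing mass at $+\infty$.
\item[(F2)] (Chebyshev.) If a polynomial $p$ of degree at most $k$ satisfies $|p|\le1$ on $[-S,S]$, then $|p(s)|\le(2|s|/S)^k$ for real $|s|\ge S$.
\item[(F3)] (Poisson.) If $g$ is a polynomial, or is bounded and analytic on the upper half-plane and continuous on its closure, then for $y>0$
\[
\log|g(x+iy)|\le\frac y\pi\int\frac{\log|g(s)|}{(s-x)^2+y^2}\,ds .
\]
\item[(F4)] (Bernstein.) If $g$ is entire and $|g(z)|\le Ae^{\theta|\mathrm{Im}\,z|}$ for all $z$, then $|g'(0)|\le A\theta$.
\end{enumerate}
For the last two, see \citet[Chapters 6 and 11]{boas1954}.

\subsection{Auxiliary Results}
The first lemma is the population version of Theorem~\ref{thm:rate}.

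\begin{lemma}\label{lem:mod}
For all $b,\sigma>0$ and $k\ge1$ there is a $C$ such that $|t-\tau^*|\le C(D(t)+d^k)$ whenever $P\in\cP_d(b,\sigma)$, $d\le1/C$ and $D(t)\le1/C$.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of designs and of values $t$, indexed by $l$, along which $d\to0$, $\epsilon:=D(t)+d^k\to0$ and $\epsilon/|\delta|\to0$, where $\delta=t-\tau^*$. We display the index only on the error distribution $F_l$ and on $Q_l(y)=P(T=1,Y(0)\le y\mid\cH)$.

We have $Q_l\le F_l*G_H$ as measures, and $\int y\,dQ_l=\beta(P)+O(d)$. The bound on $\E e^{sU}$ gives tightness and uniform integrability. Along a subsequence, therefore, $F_l$ and $Q_l$ converge weakly to measures $F$ and $Q$ with
\begin{equation}\label{eq:limit}
Q\le F,\qquad\int y\,dF=0,\qquad\Big|\int y\,dQ\Big|\ge b,\qquad\int e^{sy}dF<\infty\ \text{ for all }s .
\end{equation}
Choose $G,G'\in\mathcal G$ with $\|H_t*G-R*G'\|_\infty\le\epsilon$. As $H_t=F_l*G_H+Q_l(\cdot+\delta)-Q_l$, this reads
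\begin{equation}\label{eq:ks}
\|(Q_l(\cdot+\delta)-Q_l)*G-F_l*\lambda\|_\infty\le\epsilon,\qquad\lambda=G_R*G'-G_H*G .
\end{equation}
The signed measure $\lambda$ has mass zero, total variation at most 2, and support in $[-4w,4w]$. Let $\lambda_j$ be its $j$th moment, and let $\psi$ be infinitely differentiable with compact support. A Taylor expansion of $\psi$ and integration by parts give
\begin{equation}\label{eq:taylor}
\int\psi(y)(F_l*\lambda)(y)\,dy=-\sum_{j=1}^k\frac{\lambda_j}{j!}\int\psi^{(j-1)}dF_l+O(d^{k+1}).
\end{equation}

We first show that $\delta\to0$. Otherwise $\delta\to\delta_\infty\in[-\infty,\infty]\setminus\{0\}$ along a subsequence. The right side of~\eqref{eq:taylor} tends to zero, so~\eqref{eq:ks} implies $Q(y+\delta_\infty)=Q(y)$ for almost all $y$. This forces $Q=0$, contrary to~\eqref{eq:limit}.

Since $\delta\to0$ and $d\to0$, uniform continuity of $\psi$ gives
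\[
\frac1\delta\int\psi\cdot\big((Q_l(\cdot+\delta)-Q_l)*G\big)\,dy=\iint\frac1\delta\int_{z+a-\delta}^{z+a}\psi(y)\,dy\,G(da)\,dQ_l(z)\to\int\psi\,dQ .
\]
Dividing \eqref{eq:ks} and \eqref{eq:taylor} by $\delta$, we obtain vectors $c_l\in\IR^k$, not depending on $\psi$, such that
\[
\sum_{j=0}^{k-1}c_{l,j}\int\psi^{(j)}dF_l\to\int\psi\,dQ .
\]
The vectors $c_l$ are bounded. If they were not, dividing by $\|c_l\|$ and passing to a subsequence would give a unit vector $c$ with $\sum_jc_j\int\psi^{(j)}dF=0$ for all $\psi$. By smooth truncation and~\eqref{eq:limit}, this identity extends to $\psi(y)=e^{sy}$. It then says that $\sum_jc_js^j=0$ for all $s$, which is impossible.

Hence $c_l\to c$ along a subsequence, and $\int\psi\,dQ=\sum_jc_j\int\psi^{(j)}dF$. Extending this to $\psi(y)=e^{sy}$ in the same way yields
\[
\sum_{j=0}^{k-1}c_js^j=\frac{\int e^{sy}dQ}{\int e^{sy}dF}\in[0,1]\quad\text{for all }s\in\IR .
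\]
A bounded polynomial is constant. Thus $Q=c_0F$ and $\int y\,dQ=0$, contrary to~\eqref{eq:limit}.
\end{proof}

The second lemma constructs observationally equivalent designs. Let $u_v$ denote the uniform density on $[-v,v]$.

\begin{lemma}\label{lem:twin}
Fix $\kappa\in(0,1/4)$, and put $v=(1-\kappa)w$ and $I=[-(1-\kappa/2)v,(1-\kappa/2)v]$. Let $f$ be a positive density with mean zero. Let $\nu$ be a $C^2$ function of arbitrary sign, supported in $[-v/2,v/2]$, such that
\begin{equation}\label{eq:dom}
0\le\nu*f\le(u_v\mathbf 1_I)*f .
\end{equation}
There are $c,d_0>0$, depending only on $(\kappa,L,M)$, such that for $d\le d_0$ some $P\in\cP_d$ with error density $f$ satisfies
\[
\Big|\beta(P)-\int y\,(\nu*f)(y)\,dy\Big|\le2v,\qquad r(P)\ge\frac c{d^{-2}+d\|\nu''\|_\infty}.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth nondecreasing function that rises from 0 to 1 on $[1-\kappa/2,1-\kappa/4]$. Put
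\[
\zeta(a)=\chi(a/v)+2v\nu(a),\qquad p_1=(\zeta u_v)*f,\qquad p_0=((1-\zeta)u_v)*f .
\]
By~\eqref{eq:dom}, both $p_0$ and $p_1$ are nonnegative.

Define $P$ as follows. Let $X^*$ be uniform on $[-1,1]$, $m(x)=vx/d$ and $\tau^*=0$. Given $\cH$, the density of $Y(0)$ is then $p_0+p_1$. Treat a unit in the hole with probability $p_1/(p_0+p_1)$, evaluated at $Y(0)$, and draw its $X$ uniformly from the corresponding half of the hole. Given $\cH$, the pair $(T,Y)$ has density $p_t(y)$. The bound on $\beta(P)$ follows from $\beta(P)=\int yp_1\,dy-\E(Tm(X^*)\mid\cH)$.

Now put $\delta=c/(d^{-2}+d\|\nu''\|_\infty)$ and $e=\zeta(\cdot+\delta)-\zeta$. For small $d$ we have $\delta\le\kappa v/4$, so $e$ vanishes outside $[-v,v-\delta]$. Moreover $\int e=\delta$, $|e'|\le\delta\|\zeta''\|_\infty\le Cc$, and hence $|e|\le2vCc$. Let $\wt m$ be the inverse of the increasing function
\[
a\mapsto\frac dv\Big(a+\int_{-\infty}^ae\Big).
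\]
Its derivatives are $\wt m'=(v/d)/(1+e)$ and $\wt m''=-(v/d)^2e'/(1+e)^3$, with $e$ and $e'$ evaluated at $\wt m$. They are bounded by $L$ and $M$ if $c$ is small. Also $\wt m=m$ on $(-\infty,-d]$ and $\wt m=m-\delta$ on $[d,\infty)$. A design with regression function $\wt m$, effect $\delta$ and the same $(X^*,U)$ therefore generates the same data as $P$ outside the hole.

Given $\cH$, the density of $\wt m(X^*)$ is
\[
\frac{1+e}{2v}\mathbf 1_{[-v,v-\delta]}=(1-\zeta)u_v+(\zeta u_v)(\cdot+\delta).
\]
The untreated outcome in the new design thus has density $p_0+p_1(\cdot+\delta)$. Treat a unit with probability $p_1(\cdot+\delta)/(p_0+p_1(\cdot+\delta))$, evaluated at that outcome, and draw $X$ as before. After adding the effect $\delta$, the pair $(T,Y)$ again has density $p_t(y)$. Hence $r(P)\ge\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}
Condition on which units have $|X_i^*|<d$ and which have $X_i^*\in[-2d,-d]$. Since $Y_i-\tau^*T_i=Y_i(0)$, the functions $\wh H_{\tau^*}$ and $\wh R$ are empirical distribution functions of independent draws from $H_{\tau^*}$ and $R$. Taking $G=G_R$ and $G'=G_H$ and using~\eqref{eq:key}, we get
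\[
\wh D(\tau^*)\le\|\wh H_{\tau^*}-H_{\tau^*}\|_\infty+\|\wh R-R\|_\infty .
\]
Now apply (F1) to each term with error probability $\alpha/2$.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}
We have $H_t(y)=P(T=0,Y\le y\mid\cH)+P(T=1,Y\le y+t\mid\cH)$, and likewise for $\wh H_t$. The counts $N_H$ and $N_R$ are binomial with means at least $f_0nd$. Applying (F1) to the two sub-distribution functions and to $R$ gives $\sup_t|\wh D(t)-D(t)|=O_P((nd)^{-1/2})$, uniformly over $\cP_d$. As $D(\tau^*)=0$, it follows that
\begin{equation}\label{eq:Dsmall}
\sup_{t\in C_n\cup\{\wh\tau\}}D(t)=O_P((nd)^{-1/2}).
\end{equation}
Lemma~\ref{lem:mod} gives the first claim. For the second, take $k\ge1/(2a)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $X^*$ be uniform on $[-1,1]$ and $U\sim N(0,\sigma^2)$. Let $\chi$ rise smoothly from 0 to 1 on $[-1,1]$. We compare the design with $(m,\tau^*)=(0,0)$ to that with $(m,\tau^*)=(-\delta\chi(\cdot/h),\delta)$. For $h\le1$, the latter satisfies Assumption~\ref{ass:out} if $0<\delta\le ch^2$. Its outcome is $Y=U+\delta(T-\chi(X^*/h))$.

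For (a) and (b), take $h=d$. In both designs, treat a unit in the hole with probability $\Phi(\gamma U)$, and draw $X$ uniformly from the corresponding half of the hole. Then $\beta(P)\to\sigma/\sqrt{2\pi}$ as $\gamma\to\infty$, so both designs lie in $\cP_d(b,\sigma)$ for a large fixed $\gamma$. They generate the same data outside the hole, and (b) follows with $\delta=cd^2$.

Given $(X^*,X)$ in the hole, the density of $U$ is proportional to $e^{-u^2/2\sigma^2}\Phi(\pm\gamma u)$. The second derivative of its logarithm is bounded by $\sigma^{-2}+\gamma^2$ in absolute value. A shift by at most $\delta$ thus has Kullback--Leibler divergence at most $C\delta^2$, and the divergence between the two samples is at most $Cnd\delta^2$. The choice $\delta=c(nd)^{-1/2}$ is admissible because $d\ge n^{-1/5}$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/3$. Any estimator then errs by at least $\delta/2$ with probability at least $1/3$ under one of the designs, which proves (a). The same argument with $X=X^*$, $h=n^{-1/5}$ and $\delta=ch^2$ proves (c).\qed

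\subsection{Proof of Theorem~\ref{thm:ident}}
\noindent\textbf{Part 1: upper bound on $r(d,b)$.}
Consider a sequence $d\to0$ and designs $P\in\cP_d(b)$, each observationally equivalent to a design with regression function $\wt m$ and effect $\tau^*+\delta$, where $\delta\ne0$. The data outside the hole show that the two designs have the same error distribution, that $\wt m=m$ on $[-2d,-d]$, and that $\wt m=m-\delta$ on $[d,2d]$. Since $|\wt m''-m''|\le2M$, we have $|\wt m-m|\le4Md^2$ on $[-d,d]$, and in particular $|\delta|\le4Md^2$. Suppose that
\[
(2/\pi)\,w\log\log(1/|\delta|)\to\theta<\infty .
\]
It suffices to show that $\theta\ge2b$.

Let $\cL$ and $\wt\cL$ be the moment generating functions of $m(X^*)$ and $\wt m(X^*)$ given $\cH$ in the respective designs. Put $B(s)=\E(Te^{sY(0)}\mid\cH)/\E e^{sU}$, computed under $P$. Then $0\le B(s)\le\cL(s)\le e^{w|s|}$ for real $s$. Computing the moment generating function of $Y-(\tau^*+\delta)T$ given $\cH$ under both designs gives
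\begin{equation}\label{eq:mgf}
\wt\cL(s)=\cL(s)+(e^{-\delta s}-1)B(s).
\end{equation}
Define the entire function
\[
g(z)=\frac{\tfrac12(1+e^{-\delta z})\cL(z)-\wt\cL(z)}{\delta z}.
\]
By~\eqref{eq:mgf}, $g(s)=(B(s)-\cL(s)/2)(1-e^{-\delta s})/(\delta s)$ for real $s$. With $w'=w+|\delta|=w(1+o(1))$, this implies
\begin{equation}\label{eq:g}
|g(s)|\le\tfrac12e^{w'|s|}\ \text{ for }s\in\IR,\qquad g'(0)=\beta(P)+O(d).
\end{equation}

We next replace $g$ by a polynomial. For small $d$, the numerator of $g$ is the Laplace transform of a signed measure on $[-2w,2w]$ with total variation at most 2. The coefficient of $z^{j-1}$ in $g$ is therefore at most $2(2w)^j/(j!\,|\delta|)$ in absolute value. Put
\[
k=2\lceil\log(1/|\delta|)\rceil,\qquad S=k/(2e^2w),
\]
and let $p$ be the Taylor polynomial of $g$ of degree $k-1$. As $S\ge1$ and $j!\ge(j/e)^j$, we have $|g-p|\le(2/|\delta|)\sum_{j>k}e^{-j}\le2|\delta|$ on $[-S,S]$. Together with~\eqref{eq:g} and (F2), this gives, for all real $s$,
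\[
\log|p(s)|\le\log(\tfrac12+2|\delta|)+w'\min(|s|,S)+k\log^+(2|s|/S).
\]

We insert this bound into (F3). Uniformly over $x+iy$ in a bounded subset of the upper half-plane,
\begin{align*}
\frac y\pi\int\frac{\min(|s|,S)}{(s-x)^2+y^2}\,ds&\le|x|+\frac y\pi\log\Big(1+\frac{S^2}{y^2}\Big)+\frac{2y}\pi=\frac{2y}\pi\log S+O(1),\\
\frac y\pi\int\frac{k\log^+(2|s|/S)}{(s-x)^2+y^2}\,ds&\le Ck\int_{S/2}^\infty\frac{\log(2s/S)}{s^2}\,ds=O(k/S)=O(w).
\end{align*}
Moreover $(2/\pi)w'\log S\to\theta$, because $w\log(1/w)\to0$. As $p$ has real coefficients, we conclude that $|p(z)|\le(\tfrac12+o(1))e^{\theta|\mathrm{Im}\,z|}$ uniformly on bounded subsets of $\mathbb C$. By Montel's theorem, a subsequence of the polynomials converges locally uniformly to an entire function $q$ with $|q(z)|\le\tfrac12e^{\theta|\mathrm{Im}\,z|}$. Since $p'(0)=g'(0)$, \eqref{eq:g} gives $|q'(0)|\ge b$. Hence $b\le\theta/2$ by (F4).

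\medskip\noindent\textbf{Part 2: lower bound on $r(d,b)$.}
Fix $\kappa\in(0,1/4)$ and $\theta>2b/(1-2\kappa)$. Choose $\sigma$ so large that
\begin{equation}\label{eq:sigma}
(1-2\kappa)(\theta/2)e^{-\theta^2/2\sigma^2}>b,
\end{equation}
and let $f$ be the $N(0,\sigma^2)$ density. With $v$ as in Lemma~\ref{lem:twin}, put $v_0=(1-\kappa)v$ and $k=\lceil\exp(\pi\theta/(2v_0))\rceil$. Define the polynomials
\[
Z(y)=\prod_{j=1}^k\Big(1+\frac{iv_0y}{\pi\sigma^2j}\Big),\qquad\Pi(y)=\frac{Z(y)Z(-y)}2+\frac{Z(y)^2-Z(-y)^2}{4i}.
\]
For real $y$ we have $\Pi=(|Z|^2+\mathrm{Im}\,Z^2)/2$. By Euler's product for $\sinh$,
\[
0\le\Pi(y)\le|Z(y)|^2\le\frac{\sinh(v_0y/\sigma^2)}{v_0y/\sigma^2}=\int e^{ay/\sigma^2}u_{v_0}(a)\,da .
\]
Since $e^{ay/\sigma^2}f(y)=e^{a^2/2\sigma^2}f(y-a)$, it follows that
\begin{equation}\label{eq:Pi}
0\le\Pi f\le e^{v_0^2/2\sigma^2}\,u_{v_0}*f .
\end{equation}
As $d\to0$, we have $(2v_0/\pi)\sum_{j\le k}1/j\to\theta$. Hence $|\Pi(y)|\le e^{C|y|}$ for complex $y$, with $C$ not depending on $d$, and $\Pi(y)\to(1+\sin(\theta y/\sigma^2))/2$ for real $y$. By dominated convergence,
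\begin{equation}\label{eq:cov}
\int y\,\Pi(y)f(y)\,dy\to(\theta/2)e^{-\theta^2/2\sigma^2}.
\end{equation}

Expanding $\Pi$ in Hermite polynomials gives $\Pi f=\sum_{j=0}^{2k}q_jf^{(j)}$. Taking Laplace transforms shows that $\sum_jq_j(-s)^j=\int\Pi(y+\sigma^2s)f(y)\,dy$. The right side is bounded on the complex unit disc, so $|q_j|\le C$. Let $\omega$ be the convolution of $2k+4$ centered uniform densities, each of width $\ell=\kappa v/(2k+4)$. It is a symmetric $C^{2k+2}$ density on $[-\kappa v/2,\kappa v/2]$, and $\|\omega^{(j)}\|_\infty\le(2/\ell)^{j+1}$ for $j\le2k+2$. Put
\[
\nu=(1-2\kappa)\sum_{j=0}^{2k}q_j\omega^{(j)},\quad\text{so that}\quad\nu*f=(1-2\kappa)\,\omega*(\Pi f).
\]
Since $\omega*u_{v_0}\le u_v\mathbf 1_I/(1-\kappa)$, inequality~\eqref{eq:Pi} implies~\eqref{eq:dom} for small $d$. By~\eqref{eq:sigma} and~\eqref{eq:cov}, the design provided by Lemma~\ref{lem:twin} then lies in $\cP_d(b)$. Because $\|\nu''\|_\infty\le\exp(Ck\log(k/d))$, it satisfies $r(P)>0$ and $\log\log(1/r(P))\le\log k+O(\log(1/d))$. Thus
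\[
\limsup_{d\to0}\ w\log\log\frac1{r(d,b)}\le\frac{\pi\theta}{2(1-\kappa)^2}.
\]
Letting $\kappa\to0$ and $\theta\to2b$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:nec}}
We apply Lemma~\ref{lem:twin} with $\kappa=1/8$. For (a), take $\nu=0$. For (b), let $\omega(a)=\omega_0(a/v)/v$, where $\omega_0\le2$ is a smooth symmetric density supported in $[-1/2,1/2]$, and take $\nu=(\omega-\omega')/8$. The logistic density satisfies $|f'|\le f$. Hence $\nu*f=\omega*(f-f')/8$ lies between 0 and $\omega*f/4$, which gives~\eqref{eq:dom}. Finally, $\int y(\nu*f)\,dy=1/8$ and $\|\nu''\|_\infty\le Cd^{-4}$.\qed

\subsection{Proof of Theorem~\ref{thm:normal}}
By~\eqref{eq:Dsmall}, which also holds for fixed $d$, it suffices to show the following for all small $\epsilon$. If $D(t)<\epsilon$, then $\delta=t-\tau^*$ satisfies
\begin{equation}\label{eq:goal}
|\delta|\le\epsilon\exp(C\ell/\log\ell),\qquad\ell=\log(1/\epsilon).
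\end{equation}
After rescaling, and changing the sign of $Y$ if necessary, we may assume that $U$ and $V$ are standard normal with correlation $\gamma\in(0,1]$. As $|\delta|\to\infty$, the treated mass in $H_t$ escapes to infinity, and $D(t)$ stays away from zero. We may therefore assume that $|\delta|\le C$.

Choose $G,G'\in\mathcal G$ with $\|H_t*G-R*G'\|_\infty\le\epsilon$. Each of these two distribution functions is that of $U$ plus a bounded variable. Their $L_1$ distance is thus at most $C\epsilon\sqrt\ell$, and their characteristic functions differ by at most $C|u|\epsilon\sqrt\ell$ at $u$. Next,
\begin{gather*}
e^{u^2/2}\,\E(Te^{iuY(0)}\mid\cH)=\E\big(\1{a(X^*)=-\infty}e^{ium(X^*)}\mid\cH\big)+e^{\gamma^2u^2/2}\Lambda(u),\\
\Lambda(u)=\E\big(\1{-\infty<a(X^*)\le V}e^{iu(m(X^*)+\gamma V)}\mid\cH\big).
\end{gather*}
The characteristic function of $H_t$ is that of $H_{\tau^*}$ plus $(e^{-iu\delta}-1)\E(Te^{iuY(0)}\mid\cH)$. The factor $e^{-iu\delta}-1$ is $-iu\delta$ times the characteristic function of the uniform distribution between 0 and $-\delta$. Let $\Psi$ be the product of this characteristic function, that of $G$, and $\Lambda$. Collecting the remaining terms in a function $h$, we obtain
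\begin{equation}\label{eq:cf}
\big|\delta u\,e^{\gamma^2u^2/2}\Psi(u)-h(u)\big|\le C\epsilon\sqrt\ell\,e^{u^2},\qquad u\in\IR .
\end{equation}
Here $h$ is the Fourier transform of a complex measure on $[-C,C]$ with total variation at most 4.

The function $\Psi$ is the Fourier transform of a positive measure $\mu$ of mass at most one. This measure is supported in $[-C_0,\infty)$ and satisfies $\int e^{-y}d\mu\ge c$, with constants that do not depend on $\delta$ or $G$. Applying (F3) to $e^{iC_0z}\Psi(z)$ at $z=i$ shows that $\int(1+u^2)^{-1}\log(1/|\Psi(u)|)\,du\le C$. The integrand is nonnegative. Consequently,
\begin{equation}\label{eq:pw}
\max_{x\le u\le2x}|\Psi(u)|\ge e^{-Cx}\quad\text{for all }x\ge1 .
\end{equation}

Fix $A\ge1$ with $\gamma^2A^2/2>\log(4A)+2$. Put $k=\lceil4\ell/\log\ell\rceil$, and let $p$ be the Taylor polynomial of $h$ of degree $k-1$. For $|u|\le2A\sqrt k$ and small $\epsilon$, we have $|h-p|\le4(CA/\sqrt k)^k\le\epsilon$. On this interval, \eqref{eq:cf} therefore gives
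\[
\big|\delta u\,e^{\gamma^2u^2/2}\Psi(u)-p(u)\big|\le\xi:=\epsilon\,e^{5A^2k}.
\]
In particular, $|p|\le|\delta|\sqrt k\,e^{k/2}+\xi$ on $[-\sqrt k,\sqrt k]$. By (F2), $|p|$ is at most $(4A)^k$ times this bound on $[-2A\sqrt k,2A\sqrt k]$. Evaluating at the point provided by~\eqref{eq:pw} with $x=A\sqrt k$, we find
\[
|\delta|\sqrt k\,e^{\gamma^2A^2k/2-CA\sqrt k}\le(4A)^k\big(|\delta|\sqrt k\,e^{k/2}+2\xi\big).
\]
For large $k$, the left side is at least $|\delta|\sqrt k\,(4A)^ke^k$ by the choice of $A$. Hence $|\delta|\le\xi$, which is~\eqref{eq:goal}.\qed

\begin{thebibliography}{99}\small

\bibitem[Barreca et~al.(2011)]{barreca2011}
Barreca, A.~I., M.~Guldi, J.~M. Lindo, and G.~R. Waddell (2011): ``Saving babies? Revisiting the effect of very low birth weight classification,'' \emph{Quarterly Journal of Economics}, 126, 2117--2123.

\bibitem[Boas(1954)]{boas1954}
Boas, R.~P. (1954): \emph{Entire Functions}, Academic Press.

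\bibitem[D'Haultf{\oe}uille and Maurel(2013)]{dhault2013}
D'Haultf{\oe}uille, X. and A.~Maurel (2013): ``Another look at the identification at infinity of sample selection models,'' \emph{Econometric Theory}, 29, 213--224.

\bibitem[Diamond and Persson(2016)]{diamond2016}
Diamond, R. and P.~Persson (2016): ``The long-term consequences of teacher discretion in grading of high-stakes tests,'' NBER Working Paper 22207.

\bibitem[Donoho(1988)]{donoho1988}
Donoho, D.~L. (1988): ``One-sided inference about functionals of a density,'' \emph{Annals of Statistics}, 16, 1390--1420.

\bibitem[Eckles et~al.(2025)]{eckles2025}
Eckles, D., N.~Ignatiadis, S.~Wager, and H.~Wu (2025): ``Noise-induced randomization in regression discontinuity designs,'' \emph{Biometrika}, 112.

\bibitem[Gerard et~al.(2020)]{gerard2020}
Gerard, F., M.~Rokkanen, and C.~Rothe (2020): ``Bounds on treatment effects in regression discontinuity designs with a manipulated running variable,'' \emph{Quantitative Economics}, 11, 839--870.

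\bibitem[Heckman(1979)]{heckman1979}
Heckman, J.~J. (1979): ``Sample selection bias as a specification error,'' \emph{Econometrica}, 47, 153--161.

\bibitem[Ishihara and Sawada(2020)]{ishihara2020}
Ishihara, T. and M.~Sawada (2020): ``Manipulation-robust regression discontinuity designs,'' arXiv:2009.07551.

\bibitem[Lewbel et~al.(2024)]{lewbel2024}
Lewbel, A., S.~M. Schennach, and L.~Zhang (2024): ``Identification of a triangular two equation system without instruments,'' \emph{Journal of Business \& Economic Statistics}, 42, 14--25.

\bibitem[Massart(1990)]{massart1990}
Massart, P. (1990): ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Annals of Probability}, 18, 1269--1283.

\bibitem[Nevai and Totik(1986)]{nevai1986}
Nevai, P. and V.~Totik (1986): ``Weighted polynomial inequalities,'' \emph{Constructive Approximation}, 2, 113--127.

\bibitem[Noack and Rothe(2023)]{noack2023}
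Noack, C. and C.~Rothe (2023): ``Donut regression discontinuity designs,'' arXiv:2308.14464.

\bibitem[Reiers{\o}l(1950)]{reiersol1950}
Reiers{\o}l, O. (1950): ``Identifiability of a linear relation between variables which are subject to error,'' \emph{Econometrica}, 18, 375--389.

\bibitem[Rigollet and Weed(2019)]{rigollet2019}
Rigollet, P. and J.~Weed (2019): ``Uncoupled isotonic regression via minimum Wasserstein deconvolution,'' \emph{Information and Inference}, 8, 691--717.

\bibitem[Rosenman et~al.(2019)]{rosenman2019}
Rosenman, E., K.~Rajkumar, R.~Gauriot, and R.~Slonim (2019): ``Donor's deferral and return behavior: Partial identification from a regression discontinuity design with manipulation,'' arXiv:1910.02170.

\bibitem[Sales and Hansen(2020)]{sales2020}
Sales, A.~C. and B.~B. Hansen (2020): ``Limitless regression discontinuity,'' \emph{Journal of Educational and Behavioral Statistics}, 45, 143--174.

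\end{thebibliography}
\end{document}
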